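\documentclass[a4paper,11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,geometry,enumerate}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{prop}{Proposition}[subsection]
\newtheorem{lm}{Lemma}[subsection]
\newtheorem{cor}{Corollary}[subsection]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}

\title{Optimal Lags for the Linear Prediction\\ of Long-Range Dependent Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the next step prediction of a long memory series from $k$ past values whose dates are chosen freely. The autocovariance is assumed to be a mixture of nonnegative AR(1) autocovariances, as it is for fractionally integrated noise. For every $k$, we prove that there is an optimal set of lags whose counting function is the integer part of a concave function. We also prove that, among periodic sets of a given density, a Beatty set has the smallest error. When the autoregressive coefficients are regularly varying, this gives a sharp lower bound for all predictors with $k$ terms, with a constant computed from Beatty sets. The density of the optimal lags then converges to a devil's staircase: a continuous function with a plateau at every rational level in $]0,1]$. The main tool is an exchange lemma for planar electrical networks.
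\end{abstract}

In a long-memory time series the remote past remains informative, and a predictor which ignores it pays a polynomial price. \cite{godet} compared two predictors built on the last $k$ observations, the truncated Wiener-Kolmogorov predictor and the fitted AR($k$) model. Their excess mean-squared errors are $\mathrm{O}(k^{-1+\delta})$ for all $\delta>0$, and the order $k^{-1}$ is attained by fractionally integrated noise F($d$). For the AR($k$) model the equivalent $\sigma_\e^2d^2/k$ is now known in wide generality (see \cite{inoue} and \cite{ck}). \cite{song} compares this law with the error of predictors having a finite-dimensional state. In these works the observations used are consecutive.

We ask how far these results can be improved when the $k$ lags are free. This is the population version of subset autoregression \citep{mcclave}. The order of the error is easy to find: Maurey's sampling argument (see \cite{pisier} and \cite{devore}) gives $k^{-1-2d}$ for F($d$). The difficulty is to say which lags are optimal, because all the coefficients change when one lag is moved. \cite{das} solve this selection problem for exponential covariances, which are Markovian. The designs of \cite{sacks} concern dense sampling in continuous time, where the arithmetic of the dates plays no role.

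More precisely, for mixtures of nonnegative AR(1) covariances we prove the following.
\begin{enumerate}
\item For every $k$, some optimal set of lags is the discretisation of a concave curve (Theorem \ref{convex}). This result is not asymptotic.
\item The Beatty set $\{\lceil i/\rho\rceil: i\in\Z\}$ is optimal among periodic sets of density $\rho$ (Theorem \ref{beatty}). Its error has a corner at every rational $\rho\in\,]0,1[$ (Theorem \ref{corner}).
\item If the autoregressive coefficients are regularly varying, these facts identify the best possible constant and the limiting density of the lags, which is a devil's staircase (Theorem \ref{main}). On each plateau the sets of the first result are periodic, up to $\mathrm{o}(k)$ defects (Corollary \ref{locking}).
\end{enumerate}

The closest earlier work comes from statistical physics. Beatty sets minimise the energy of \emph{equal} charges interacting through a convex pair potential (\cite{hubbard}, \cite{pu}; see \cite{bushaw} for a recent proof), and \cite{bak} found the associated devil's staircase. Those arguments use the pair structure. Our charges are regression coefficients, so the error is not a sum over pairs of lags, and we use planarity instead. Comparing a minimiser with its translates is the idea of \cite{aubry}. Interlacing of optimal sets has an analogue for the largest minors of totally positive matrices \citep{farber}.

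Section \ref{model} gives the assumptions. Section \ref{finite} treats a fixed $k$, and Section \ref{asym} treats periodic sets and the limit $k\to+\infty$. Subsidiary proofs are deferred to the Appendix.

\section{Model}\label{model}

Let $(X_n)_{n\in\Z}$ be a real, centred, weakly stationary and purely non-deterministic process with autocovariance $\sigma$. We suppose that its innovation, of variance $\sigma_\e^2$, can be written
\[
\e_n=X_n-\sum_{j\geq1}p_jX_{n-j},\qquad \sum_{j\geq 1}|p_j|<\infty .
\]
Thus $p_j=-a_j$ in the notation of \cite{godet}. Throughout the paper we assume:

\medskip\noindent
H1. $\sigma(j)=\int_{[0,1[}t^{|j|}\mu(\mathrm{d}t)$ for a finite positive measure $\mu$, and $\sum_j\sigma(j)=\infty$.

\medskip\noindent
In Section \ref{rate} we also assume:

\medskip\noindent
H2. $p_j=j^{-1-d}L(j)$ for large $j$, with $d\in\,]0,1/2[$ and $L$ positive and slowly varying.

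\medskip\noindent
Covariances as in H1 arise by aggregation of AR(1) processes \citep{granger}. The process F($d$) satisfies both assumptions, with
\[
\mu(\mathrm{d}t)=\sigma_\e^2\,\frac{\sin \pi d}{\pi}\,t^{d-1}(1-t)^{-2d}\dd t,\qquad p_j\sim \frac{j^{-1-d}}{|\Gamma(-d)|}.
\]

Put $s=s(\lambda)=|1-\mathrm{e}^{i\lambda}|^2$. The spectral density is $F/2\pi$, where
\begin{equation}\label{F}
F(\lambda)=\int\frac{1-t^2}{(1-t)^2+ts}\,\mu(\mathrm{d}t).
\end{equation}
The function $F$ is integrable, nonincreasing on $]0,\pi]$, at least $F(\pi)>0$, and infinite at $0$. Hence $\lambda F(\lambda)\to0$ at $0$, and $G:=sF$ is continuous with $G(0)=0$. The function
\[
Q:=1/F=\sigma_\e^{-2}\Big|1-\sum_j p_j\mathrm{e}^{ij\lambda}\Big|^2
\]
has absolutely summable Fourier coefficients $q_j$, and $\sum_j q_j=Q(0)=0$. Note that $Q$ is not $C^2$. Otherwise $Q(\lambda)=\mathrm{O}(\lambda^2)$, and $F$ would not be integrable.

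For a summable sequence $c$ we write $\|c\|_F^2=\E(\sum_j c_jX_{-j})^2$. The excess error of a finite set of lags $S\subset\mathbb{N}^*$ is
\[
\cE(S)=\min_c\E\Big(X_0-\sum_{j\in S}c_jX_{-j}\Big)^2-\sigma_\e^2=\min_{c=0\text{ off }S}\|p-c\|_F^2 .
\]
We set $\cE_k=\inf_{|S|\leq k}\cE(S)$ and call $S$ \emph{optimal} if it attains this infimum. If $X$ is Gaussian, $\cE_k$ is also the least excess error of any measurable function of $k$ values at dates fixed in advance.

\section{The Optimal Set of $k$ Lags}\label{finite}

\subsection{Representation by an Electrical Network}\label{network}

Consider a function $\Phi(s)=r_0+\sum_{i=1}^D\xi_i/(s+\beta_i)$ with positive parameters and distinct $\beta_i$. By a theorem of \cite{stieltjes}, there are positive numbers $\kappa_i,r_i$ such that
\begin{equation}\label{cf}
\Phi(s)=r_0+1/\big(\kappa_1s+1/(r_1+1/(\kappa_2s+\dots+1/(\kappa_Ds+1/r_D)\cdots))\big).
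\end{equation}
For $N\geq3$ we build a network on the vertices $(x,i)$, $x\in\Z/N\Z$, $0\leq i\leq D$, together with a root $\omega$.
\begin{itemize}
\item For $i\geq1$, the vertex $(x,i)$ is joined to $(x+1,i)$ with conductance $\kappa_i$.
\item For $i\geq0$, it is joined to $(x,i+1)$ with conductance $1/r_i$, where $(x,D+1)$ means $\omega$.
\end{itemize}
The vertices $x=(x,0)$ are called \emph{sites}. The network is drawn in a disc, with the sites on the circle and the root at the centre. Each site has a single neighbour, which is not a site. This is a discrete form of the extension technique for fractional operators (see \cite{km}).

Let $\Delta$ be the positive semidefinite Laplacian of the network, and let $\Delta_0$ be $\Delta$ with the root deleted. A Fourier transform in $x$ reduces the network to a ladder of resistance \eqref{cf}. So the block $\Sigma$ of $\Delta_0^{-1}$ indexed by the sites is circulant, with eigenvalues $\Phi(s(2\pi j/N))$.

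Approximate $\mu$ weakly by finitely supported measures on $]0,1[$, and add a constant $r_0\to0$ to \eqref{F}. This gives functions $\Phi$ of the above form, with $\beta=(1-t)^2/t$, and two approximation properties:
\begin{enumerate}[(N1)]
\item $\Phi(s(\lambda))\to F(\lambda)$ for each $\lambda\in\,]0,2\pi[$;
\item if $N\to\infty$ fast enough, $\Sigma_{xy}\to\sigma(x-y)$ for each pair of integers $x,y$.
\end{enumerate}

\subsection{An Exchange Lemma}

Two chords of a circle \emph{cross} if they have four distinct, interlaced ends. A set of points \emph{covers} a family of chords if it contains an end of each chord.

\begin{lm}\label{exchange}
Let a finite graph be drawn without crossings in a closed disc. Let $M$ be a real symmetric matrix indexed by its vertices, with $M_{xy}<0$ on edges and $M_{xy}=0$ for all other $x\neq y$. Let $A,A'$ be disjoint sets of vertices on the circle, with no edge inside $A\cup A'$. Suppose that $v,v'\geq0$ vanish exactly on $A$ and $A'$ respectively, and that
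\[
Mv=0\text{ off }A,\qquad Mv'=0\text{ off }A'.
\]
Then there is a family $\mathcal{C}$ of non-crossing chords, each joining $A$ to $A'$, with the following properties.
\begin{enumerate}[(i)]
\item If $U\subset A\cup A'$ covers $\mathcal{C}$ and $u=0$ on $U$, then $u^*Mu\geq0$.
\item If moreover $U$ contains both ends of a chord and $u>0$ off $A\cup A'$, then $u^*Mu>0$.
\end{enumerate}
\end{lm}

\begin{proof}
Put $h=v+v'>0$ and $\chi=v'/h$. Then $\chi=0$ on $A'$, $\chi=1$ on $A$, and $0<\chi<1$ elsewhere. On each edge put $c_{xy}=-M_{xy}h_xh_y$ and define the current
\[
I_{xy}=c_{xy}(\chi_y-\chi_x)=-M_{xy}(v_xv'_y-v_yv'_x).
\]
The net current leaving $x$ is $v'_x(Mv)_x-v_x(Mv')_x$. It vanishes off $A\cup A'$. The quantity $j_x=-h_x(Mh)_x$ is the current leaving $x$ if $x\in A'$, and the current entering $x$ if $x\in A$.

The current flows towards strictly larger values of $\chi$. It is therefore a combination, with weights $\theta_\gamma\geq0$, of directed paths $\gamma$ from a point $\gamma_-\in A'$ to a point $\gamma_+\in A$, along which $\chi$ increases. Each path has a vertex outside $A\cup A'$. These decompositions form a compact set. We choose one that minimises $\sum_\gamma\theta_\gamma|\gamma_+-\gamma_-|$, the weighted Euclidean length of the chords. Let $\mathcal{C}$ consist of the chords $\gamma_-\gamma_+$ with $\theta_\gamma>0$.

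If two of these chords crossed, the corresponding paths would share a vertex. Exchanging their tails, for a small part of their weights, would replace the diagonals of a convex quadrilateral by two opposite sides. This shortens the total length, so $\mathcal{C}$ is non-crossing.

Write $u=hf$. Expanding the squares gives
\[
u^*Mu=\sum_{\text{edges}}c_{xy}(f_x-f_y)^2-\sum_{x\in A\cup A'}j_xf_x^2 .
\]
On an edge with $I_{xy}>0$ we have $c_{xy}=I_{xy}/(\chi_y-\chi_x)$. We discard the edges without current and obtain
\[
u^*Mu\geq\sum_\gamma\theta_\gamma\bigg[\sum_{xy\in\gamma}\frac{(f_y-f_x)^2}{\chi_y-\chi_x}-f(\gamma_-)^2-f(\gamma_+)^2\bigg].
\]
The increments of $\chi$ along $\gamma$ add up to $1$. By the Cauchy-Schwarz inequality, each bracket is at least $-2f(\gamma_-)f(\gamma_+)$. Under (i) this product is $0$ whenever $\theta_\gamma>0$. Under (ii), $f$ vanishes at both ends of some path with $\theta_\gamma>0$ but not inside it, so that bracket is positive.
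\end{proof}

\subsection{Concavity of an Optimal Set}

\begin{lm}\label{exist}
For each $k$, optimal sets exist, there are finitely many of them, and each has exactly $k$ elements.
\end{lm}
\begin{proof}
See Appendix \ref{app1}.
\end{proof}

\begin{thm}\label{convex}
Assume H1. For every $k\geq1$ there is an optimal set $S$ such that:
\begin{enumerate}[(a)]
\item for all integers $0\leq x<y$ and $\ell\geq1$,
\[
\big|S\,\cap\,]x+\ell,y+\ell]\big|\leq\big|S\,\cap\,]x,y]\big|+1;
\]
\item there is a concave function $g$ on $[0,\infty[$ with $|S\cap[1,x]|=\lfloor g(x)\rfloor$ for every integer $x\geq0$.
\end{enumerate}
\end{thm}

Property (b) is called digital convexity in discrete geometry (see \cite{brlek}).

\begin{proof}
\emph{Reduction to a network.} Choose $n$ such that all optimal sets lie in $[1,n]$. In a network with $N>2n+1$, write $y_x=(x,1)$. For a set of sites $U\subset[1,2n]$ put
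\[
V(U)=\max\{2u(y_0)-u^*\Delta_0u:\ u=0\text{ on }U\}.
\]
The maximiser $v_U$ solves $\Delta_0v_U=\mathbf{1}_{y_0}$ off $U$. It is positive off $U$ by the maximum principle, and $v_U(y_0)=v_U^*\Delta_0v_U=V(U)$.

For the Gaussian field with covariance $\Delta_0^{-1}$, $V(U)$ is the conditional variance at $y_0$ given the values on $U$. Hence $V(U)+r_0$ is the conditional variance at the site $0$. By (N2), we can fix a network in which every minimiser of $V$, among subsets of $[1,2n]$ with at most $k$ elements, is optimal for $X$. In particular these minimisers have $k$ elements and lie in $[1,n]$.

Let $S$ be the lexicographically first minimiser: the smallest lag at which $S$ differs from another minimiser belongs to $S$. Property (a) is trivial for $\ell\geq n$. We fix $\ell<n$ and put $S'=S+\ell$.

\emph{The chords.} Delete the root and the sites of $S\cap S'$. Add two vertices on the circle: $o$, between the sites $0$ and $1$ and joined to $y_0$, and $o'$, between $\ell$ and $\ell+1$ and joined to $y_\ell$. Define $M$ by
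\[
u^*Mu=u^*\Delta_0u-2u(y_0)u(o)-2u(y_\ell)u(o')+V(S)\big(u(o)^2+u(o')^2\big),
\]
where $u=0$ on $S\cap S'$. Put
\[
A=(S\setminus S')\cup\{o'\},\qquad A'=(S'\setminus S)\cup\{o\}.
\]
Let $v$ be $v_S$, extended by $v(o)=1$ and $v(o')=0$. Let $v'$ be $v_S$ rotated by $\ell$, extended by $v'(o)=0$ and $v'(o')=1$. Then $Mv=0$ off $A$ and $Mv'=0$ off $A'$, so Lemma \ref{exchange} provides a family of chords.

Call \emph{ordinary} the points of $S\triangle S'$ larger than $\ell$. Every point of $A'$ except $o$ is ordinary. For a set $R$ of ordinary points, put $e(R)=|R\cap A|-|R\cap A'|$. Say that $R$ is \emph{$A$-closed} if every chord with an end in $R\cap A$ has its other end in $R$. Define \emph{$A'$-closed} in the same way. We claim that, for nonempty $R$,
\begin{equation}\label{hall}
R\text{ is $A$-closed}\ \Longrightarrow\ e(R)<0,\qquad R\text{ is $A'$-closed}\ \Longrightarrow\ e(R)>0 .
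\end{equation}

If $R$ is $A$-closed, then $A\triangle R$ covers the chords. Apply the lemma to $u=v_{S\triangle R}$, extended by $u(o)=1$ and $u(o')=0$. Since $u^*Mu=V(S)-V(S\triangle R)$, we get $V(S\triangle R)\leq V(S)$. By part (ii) of the lemma, the inequality is strict unless $R$ is also $A'$-closed. Symmetrically, if $R$ is $A'$-closed then $V((S'\triangle R)-\ell)\leq V(S)$, strictly unless $R$ is also $A$-closed.

These two competitors lie in $[1,2n]$ and have $k-e(R)$ and $k+e(R)$ elements. So if either implication in \eqref{hall} fails, $R$ is closed in both senses, $e(R)=0$, and both competitors are minimisers. The least point of $R$ is missing from $S$ or from $S'$, and the corresponding competitor then precedes $S$ lexicographically. This contradiction proves \eqref{hall}.

\emph{Proof of (a).} We draw three consequences from \eqref{hall}.
\begin{enumerate}
\item Every ordinary point is the end of a chord. Otherwise it would form a set closed in both senses.
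\item No chord joins $o$ to an ordinary point $z$. Otherwise the set $R$ of ordinary points $\geq z$ would be $A'$-closed, since chords do not cross. But $e(R)=|S\cap[z,\infty[|-|S'\cap[z,\infty[|\leq0$.
\item If a chord joins two ordinary points, the set $R$ of points strictly between them has $e(R)=0$. Indeed, adding to $R$ the end in $A'$ gives an $A$-closed set, so $e(R)\leq0$. Adding the end in $A$ gives an $A'$-closed set, so $e(R)\geq0$.
\end{enumerate}

Suppose that two consecutive ordinary points $z_1<z_2$ both lie in $A$. By 1 and 2 each of them has partners, and all these partners are ordinary. If $z_1$ has a partner on its right, let $z$ be the nearest one. The points strictly between $z_1$ and $z$ form an $A'$-closed set which contains $z_2$. This contradicts \eqref{hall} and 3. In the same way, $z_2$ has no partner on its left.

Let $R$ consist of all points from the leftmost partner of $z_1$ to the rightmost partner of $z_2$, inclusive. It is $A$-closed, and $e(R)=0$ by 3. This again contradicts \eqref{hall}.

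Thus no two consecutive ordinary points lie in $A$. Any interval of $]\ell,\infty[$ therefore contains at most one more point of $S$ than of $S+\ell$, which is (a).

\emph{Proof of (b).} Put $H(x)=|S\cap[1,x]|$ for integers $x\geq0$, and let $g$ be its least concave majorant. Suppose that $g(x)\geq H(x)+1$ at some integer. Then there are integers $a<x<b$ such that the affine function $\psi$ equal to $H$ at $a$ and $b$ satisfies $\psi(x)\geq H(x)+1$. Choose such a triple with $b-a$ minimal and put $y=a+b-x$. Property (a), for the windows $]a,x]$ and $]y,b]$, gives
\[
H(y)\geq H(a)+H(b)-H(x)-1\geq\psi(y).
\]
So $y\neq x$. Replacing by $y$ the endpoint on the same side of $x$ gives a shorter triple, a contradiction.
\end{proof}

\subsection{Conclusion}

Whatever the mixing measure and the value of $k$, the search for an optimal set can be restricted to discretised concave curves. By (a), the gaps between lags increase up to one unit: a gap is never shorter than an earlier gap by more than $1$. The same holds for sums of any fixed number of consecutive gaps. We now determine the curve for large $k$.

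\section{The Periodic Sets Approach}\label{asym}

\subsection{Rationale}

Around a large lag, regularly varying coefficients are almost constant. The local problem is thus to imitate a constant sequence by a sequence carried by a sparse set.

For an $N$-periodic real sequence $w$, write $\langle w\rangle$ for its mean and $\hat w_j=N^{-1}\sum_{x=1}^Nw_x\mathrm{e}^{-2\pi ijx/N}$. For a nonempty $N$-periodic set $P\subset\Z$, define the error per lag
\begin{equation}\label{primal}
\tau(P)=\min\Big\{\sum_{j=1}^{N-1}F(2\pi j/N)|\hat w_j|^2:\ w=0\text{ off }P,\ \langle w\rangle=1\Big\}.
\end{equation}
We shall also use the dual formula
\begin{equation}\label{dual}
\tau(P)=\max\big\{\langle 2v-v\,(q*v)\rangle:\ v\text{ is $N$-periodic},\ v=0\text{ on }P\big\}.
\end{equation}
To check it, note that $\langle v(q*v)\rangle=\sum_{j\neq0}Q(2\pi j/N)|\hat v_j|^2$ is positive definite on sequences vanishing on $P$. For admissible $v$ and $w$ we have $\langle v\rangle=\langle v(1-w)\rangle$. By Parseval's identity, the maximum is then at most the minimum. The maximiser solves the linear system
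\begin{equation}\label{system}
v=0\text{ on }P,\qquad q*v=1\text{ off }P,
\end{equation}
and $w=1-q*v$ gives equality. For this solution $\tau(P)=\langle v\rangle=\langle v(q*v)\rangle$. In particular $\tau(P)$ does not depend on the period chosen.

\subsection{Mean-Squared Error of a Periodic Set}

For rational $\rho\in\,]0,1]$, the Beatty set $B_\rho=\{\lceil i/\rho\rceil:i\in\Z\}$ is periodic, with counting function $\lfloor\rho x\rfloor$. A periodic set is \emph{balanced} if its counts in any two intervals of equal length differ by at most $1$. Sets with counting function $\lfloor\rho x+\theta\rfloor$ or $\lceil\rho x+\theta\rceil$ are balanced.

It is classical that a balanced periodic set $P$ of density $\rho$ is a translate of $B_\rho$. Indeed, its count in each interval differs by less than $1$ from the average for that length. Moving the origin to a maximum of $|P\,\cap\,]0,x]|-\rho x$ then makes the counting function equal to $\lfloor\rho x\rfloor$.

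\begin{thm}\label{beatty}
Assume H1. Every periodic set $P$ of density $\rho>0$ satisfies $\tau(P)\geq\tau(B_\rho)$.
\end{thm}

\begin{proof}
Fix a period $N\geq3$ and put $m=\rho N$. By (N1), it suffices to treat the quantity $\tau_\Phi$ obtained by replacing $F$ with $\Phi\circ s$ in \eqref{primal}. In the corresponding network let
\[
C(P)=\min\{u^*\Delta u:\ u(\omega)=1,\ u=0\text{ on }P\}
\]
be the effective conductance between $P$ and the root. It increases with $P$, and the minimising potential is positive off $P$. By Thomson's principle, $1/C(P)$ is the minimum of $c^*\Sigma c$ over vectors $c$ carried by $P$ with sum $1$. Therefore
\[
N/C(P)=\Phi(0)+\tau_\Phi(P).
\]
We must show that the maximum $C^*$ of $C$ over sets of $m$ sites is attained by a balanced set.

Let $P\neq P'$ be two maximisers, with potentials $v,v'$. Put $A=P\setminus P'$ and $A'=P'\setminus P$, and let $n$ be their common cardinality. Delete $P\cap P'$ and define $M$ by $u^*Mu=u^*\Delta u-C^*u(\omega)^2$. Since $(\Delta v)_\omega=(\Delta v')_\omega=C^*$, Lemma \ref{exchange} applies. We use it with $u$ the potential of $(P\cap P')\cup U$. It shows that each cover $U$ satisfies
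\[
C\big((P\cap P')\cup U\big)\geq C^*,
\]
strictly if $U$ contains both ends of a chord.

Suppose that a chord leaves an odd number of points of $A\cup A'$ on each side. Let $U$ consist of its two ends and, on each side, of the less numerous of the two classes $A$ and $A'$. This is a cover with at most $2+(2n-4)/2=n$ points, and the strict inequality contradicts maximality.

Hence, if the points of $A\cup A'$ are numbered around the circle, every chord joins an odd point to an even point. The odd points and the even points are two covers of size $n$. Adding $P\cap P'$ to them gives two maximisers $P_1,P_2$. For every arc $I$,
\[
|P_1\cap I|+|P_2\cap I|=|P\cap I|+|P'\cap I|,\qquad \big||P_1\cap I|-|P_2\cap I|\big|\leq1 .
\]

Now choose a maximiser $P$ for which $\Pi(P)=\sum_I|P\cap I|^2$, summed over all arcs, is least. Let $P'\neq P$ be a rotation of $P$. If $|P\cap I|$ and $|P'\cap I|$ differed by at least $2$ for some arc, we would have $\Pi(P_1)+\Pi(P_2)<2\Pi(P)$. This is impossible, so $P$ is balanced.
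\end{proof}

From now on we write $\tau(\rho)=\tau(B_\rho)$. It is computed by solving the single finite system \eqref{system}. For example,
\begin{equation}\label{oneoverh}
\tau(1/h)=\sum_{j=1}^{h-1}F(2\pi j/h),\qquad h\in\mathbb{N}^*.
\end{equation}

\begin{lm}\label{cvx}
The function $\tau$ extends to a continuous convex function on $]0,1]$ with $\tau(1)=0$. It satisfies $\tau(\rho)\geq F(\pi)(1/\rho-1)$, and its one-sided derivatives satisfy $F(\pi)/\rho\leq-\tau'(\rho)\leq8\sigma(0)/\rho^2$.
\end{lm}
\begin{proof}
See Appendix \ref{app2}.
\end{proof}

\subsection{Corners at Rational Densities}

\begin{thm}\label{corner}
Assume H1. Then $\tau'(\rho-)<\tau'(\rho+)$ at every rational $\rho\in\,]0,1[$. In particular $\tau$ is strictly convex.
\end{thm}

The proof is a reflection positivity argument in the sense of \cite{fils}.

\begin{proof}
\emph{The coefficients $q_j$.} By \eqref{F}, $F$ is a Stieltjes function of $s$. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function \citep[Theorems 6.2 and 7.3]{ssv}. As $Q(0)=0$, this means that
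\[
Q=\kappa s+\int_{]0,\infty[} \frac{s}{s+\beta}\,\varrho(\mathrm{d}\beta)
\]
with $\kappa\geq0$ and $\varrho$ a positive measure. For $\beta=(1-t)^2/t$ and $j\geq1$, the $j$-th Fourier coefficient of $s/(s+\beta)$ is $-t^j(1-t)/(1+t)$. Hence there is a positive measure $\nu$ on $[0,1[$ such that
\[
-q_j=\int t^{j-1}\nu(\mathrm{d}t)\quad(j\geq1),\qquad \int\frac{\nu(\mathrm{d}t)}{1-t}=\sum_{j\geq1}|q_j|<\infty .
\]
The support of $\nu$ is infinite, because $Q$ is not $C^2$.

\emph{Two neighbouring densities.} Write $\rho=m/N$ in lowest terms, and let $\bar m$ be an inverse of $m$ modulo $N$. Then
\[
B_\rho=\{x:\ mx\bmod N\in\{0,\dots,m-1\}\},
\]
and $B_\rho+\bar m$ has counting function $\lceil\rho x\rceil$. Let $v$ solve \eqref{system} for $B_\rho$, and put $v'(x)=v(x-\bar m)$.

Put $c=\lceil N/2\rceil$, so that $\rho c\notin\Z$. Let $N_+,N_-\to\infty$ with $N_\pm\equiv\mp\bar m$ modulo $N$, and put $\rho_\pm=\rho\pm1/(NN_\pm)$. The numbers $\rho_\pm N_\pm$ are integers.

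Let $Z_+$ be the word of values of $v$ on $]c,c+N_+]$, and $Z_-$ the word of values of $v'$ on $]c,c+N_-]$. For integers $x$ in $[c,c+N_+]$, respectively $[c,c+N_-]$,
\[
\lfloor\rho x\rfloor=\Big\lfloor\rho x+\frac{x-c}{NN_+}\Big\rfloor,\qquad
\lceil\rho x\rceil=\Big\lceil\rho x-\frac{x-c}{NN_-}\Big\rceil .
\]
This follows from $\rho x\in N^{-1}\Z$, and at the right endpoint from $\rho c\notin\Z$. So the periodic repetition of $Z_\pm$ vanishes on a translate of $B_{\rho_\pm}$.

For a word $Z$ with periodic repetition $u$, let $\Psi(Z)$ be the sum of $2u-u(q*u)$ over one period. The concatenation $Z_+Z_-$ consists of complete periods of $v$. By \eqref{dual},
\begin{equation}\label{gap}
N_+\big(\tau(\rho_+)-\tau(\rho)\big)+N_-\big(\tau(\rho_-)-\tau(\rho)\big)\geq\Psi(Z_+)+\Psi(Z_-)-\Psi(Z_+Z_-).
\end{equation}
The left side tends to $(\tau'(\rho+)-\tau'(\rho-))/N$.

\emph{The right side.} For $Z=(Z_1,\dots,Z_n)$ put $z_i=Z_i-\langle v\rangle$, and
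\[
b_Z(t)=\sum_iz_it^{i-1},\qquad e_Z(t)=\sum_iz_it^{n-i}.
\]
Since $\sum_jq_j=0$,
\[
\Psi(Z)=2\sum_iZ_i-q_0\sum_iz_i^2+2\int\bigg[\sum_{i<j}z_iz_jt^{j-i-1}+\frac{e_Zb_Z}{1-t^n}\bigg]\nu(\mathrm{d}t).
\]
The right side of \eqref{gap} is therefore
\[
2\int\bigg[\frac{e_{Z_+}b_{Z_+}}{1-t^{N_+}}+\frac{e_{Z_-}b_{Z_-}}{1-t^{N_-}}-e_{Z_+}b_{Z_-}-\frac{e_{Z_+Z_-}b_{Z_+Z_-}}{1-t^{N_++N_-}}\bigg]\nu(\mathrm{d}t).
\]
The partial sums of $v-\langle v\rangle$ are bounded. By Abel summation, all the functions $b_Z,e_Z$ here are uniformly bounded, and the bracket is $\mathrm{O}(1/(1-t))$.

Define
\[
b(t)=\sum_{j\geq0}\big(v(c+1+j)-\langle v\rangle\big)t^j,\qquad e(t)=\sum_{j\geq0}\big(v(c-j)-\langle v\rangle\big)t^j,
\]
and define $b',e'$ in the same way from $v'$. The bracket converges pointwise to
\[
e'b+eb'-e'b'-eb=-(e'-e)(b'-b).
\]

The set $B_\rho$ is invariant under $x\mapsto1-\bar m-x$, so $v'(x)=v(1-x)$. Hence $\delta=v'-v$ satisfies $\delta(N+1-x)=-\delta(x)$. It follows that $e'-e=-t^{2c-N}(b'-b)$, where $2c-N\in\{0,1\}$. By dominated convergence,
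\[
\tau'(\rho+)-\tau'(\rho-)\geq2N\int t^{2c-N}\big(b'(t)-b(t)\big)^2\nu(\mathrm{d}t).
\]

If $\delta$ were zero, $v$ would have the periods $\bar m$ and $N$. It would be constant, which contradicts \eqref{system}. So $b'-b$ is a nonzero rational function. As $\nu$ has infinite support, the integral is positive.
\end{proof}

\subsection{Rate of Convergence and Density of the Optimal Lags}\label{rate}

Put $\alpha=2+2d$ and define
\begin{equation}\label{defs}
J=\int_0^1|\tau'(r)|^{1/\alpha}\dd r,\qquad \phi(r)=\frac{|\tau'(r)|^{1/\alpha}}{J},\qquad \rho^*(x)=\mathrm{Leb}\{r\in\,]0,1[\,:\phi(r)>x\}.
\end{equation}
Since $\alpha>2$, Lemma \ref{cvx} gives $0<J<\infty$. For a measurable function $\rho:\,]0,\infty[\to[0,1]$, put
\[
\mathcal{I}(\rho)=\int_0^\infty x^{-\alpha}\tau(\rho(x))\dd x,\qquad\text{with }\tau(0)=\infty .
\]

\begin{prop}\label{gamma}
Assume H1 and H2.
\begin{enumerate}[(i)]
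\item If, along a sequence of values of $k$, $k^{-1}|S_k\cap[1,xk]|\to\int_0^x\rho$ for all $x>0$, then $\liminf\cE(S_k)/(kp_k^2)\geq\mathcal{I}(\rho)$ along that sequence.
\item If $\rho$ is continuous, positive, equal to $1$ near $0$, and $\int_0^\infty\rho\leq1$, then $\limsup\cE_k/(kp_k^2)\leq\mathcal{I}(\rho)$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app3}.
\end{proof}

\begin{thm}\label{main}
Assume H1 and H2.
\begin{enumerate}[(a)]
\item The least excess error of a linear predictor with $k$ terms is
\[
\cE_k\sim\frac{J^{2+2d}}{1+2d}\,kp_k^2,
\]
where $J$ is computed from Beatty sets by \eqref{system} and \eqref{defs}.
\item If $|S_k|\leq k$ and $\cE(S_k)\sim\cE_k$, then $k^{-1}|S_k\cap[1,xk]|\to\int_0^x\rho^*$ for all $x>0$.
\item The function $\rho^*$ is continuous, nonincreasing, positive, and tends to $0$. It takes each rational value of $]0,1]$ on an interval of positive length.
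\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{corner}, $\phi$ is strictly decreasing and jumps at every rational of $]0,1[$. By Lemma \ref{cvx}, $\phi(0+)=\infty$ and $\phi(1-)>0$. This gives (c): $\rho^*$ equals the rational $r$ on $[\phi(r+),\phi(r-)]$, and equals $1$ on $]0,\phi(1-)]$.

By Fubini's theorem, $\int\rho^*=\int\phi=1$ and
\[
\mathcal{I}(\rho^*)=\int_0^1J^\alpha\phi(r)^\alpha\int_{\phi(r)}^\infty x^{-\alpha}\dd x\dd r=\frac{J^\alpha}{\alpha-1}.
\]
For fixed $x$, the function $r\mapsto x^{-\alpha}\tau(r)+J^\alpha r$ has derivative $J^\alpha(1-(\phi(r)/x)^\alpha)$. Its unique minimiser is thus $\rho^*(x)$. Integrating in $x$ shows that $\mathcal{I}(\rho)\geq\mathcal{I}(\rho^*)$ whenever $\int\rho\leq1$, with equality only if $\rho=\rho^*$ almost everywhere.

If $|S_k|\leq k$, every subsequence has a further subsequence that satisfies the hypothesis of Proposition \ref{gamma}(i), for some $\rho$ with $\int\rho\leq1$. Together with part (ii) applied to $\rho^*$, this proves (a) and (b).
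\end{proof}

\begin{cor}\label{locking}
Assume H1 and H2, and let $S_k$ be the optimal sets of Theorem \ref{convex}. Let $r\in\,]0,1[$ be rational, and let $[x_-,x_+]$ be the plateau where $\rho^*=r$. Then the integers of $[x_-k,x_+k]$ split into $\mathrm{o}(k)$ intervals, on each of which $S_k$ coincides with a translate of $B_r$.
\end{cor}

\begin{proof}
Write $r=m/N$ and $|S_k\cap[1,j]|=\lfloor g_k(j)\rfloor$ with $g_k$ concave. The convergence in Theorem \ref{main}(b) is locally uniform, because the functions are monotone and the limit is continuous. So the concave function $g_k(j)-rj$ has oscillation $\mathrm{o}(k)$ on $[x_-k,x_+k]$. The integer $\theta_j=\lfloor N(g_k(j)-rj)\rfloor$ therefore changes value $\mathrm{o}(k)$ times there.

Since $\lfloor g_k(j)\rfloor=\lfloor rj+\theta_j/N\rfloor$, the set $S_k$ agrees with a translate of $B_r$ on each run of constant $\theta_j$, except perhaps at its first point. We count these first points as separate intervals.
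\end{proof}

\subsection{Conclusion}

For fractionally integrated noise, truncation and AR($k$) fitting both have an excess error of order $k^{-1}$. The best that any $k$ lags can achieve is
\[
\cE_k\sim\frac{J^{2+2d}}{(1+2d)\,\Gamma(-d)^2}\;k^{-1-2d}.
\]
It is reached by keeping a first block of consecutive lags and then thinning them along Beatty patterns. Every periodic Beatty pattern occupies a range of lags of length proportional to $k$.

The covariance has been taken as known, so the error due to estimation is not included. We have not proved that the optimal set is unique, and Theorem \ref{convex} concerns at least one optimal set rather than all of them. Nor have we decided whether the plateaus of $\rho^*$ have full Lebesgue measure.

\section{Appendix}

\subsection{Proof of Lemma \ref{exist}}\label{app1}

Since $Q$ is not $C^2$, infinitely many $p_j$ are nonzero. As $\|c\|_F^2\geq F(\pi)\sum c_j^2$, we have $\cE(S)>0$ for every finite $S$. The prediction residual of $S$ is thus correlated with some past value, and adding that lag strictly lowers the error.

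We argue by induction from $k=0$. If $\cE_{k-1}$ is attained, the previous remark gives $\cE_k<\cE_{k-1}$. Any infinite sequence of distinct sets with at most $k$ elements has a subsequence of the form $S_0\cup T_n$, where $S_0$ is fixed, $|S_0|<k$ and $\min T_n\to\infty$. All covariance matrices are at least $F(\pi)$ times the identity, and $\sigma(j)\to0$. Hence $\cE(S_0\cup T_n)\to\cE(S_0)\geq\cE_{k-1}$.

So only finitely many sets with at most $k$ elements have an error below $(\cE_k+\cE_{k-1})/2$, and each of them has exactly $k$ elements. \qed

\subsection{Proof of Lemma \ref{cvx}}\label{app2}

For $w$ as in \eqref{primal}, define the periodic sequence $W$ by $W_0=0$ and $W_x-W_{x-1}=w_x-1$. The sum in \eqref{primal} equals
\[
G[W]:=\sum_{j=0}^{N-1}G(2\pi j/N)|\hat W_j|^2 .
\]
For an even trigonometric polynomial $\tilde G=\sum_l\tilde g_l\mathrm{e}^{il\lambda}$ we have
\begin{equation}\label{trig}
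\tilde G[W]=\sum_l\tilde g_l\langle W_\cdot W_{\cdot+l}\rangle,\qquad |G[W]-\tilde G[W]|\leq\|G-\tilde G\|_\infty\langle W^2\rangle .
\end{equation}

Take two rational densities $\rho_1,\rho_2$, a common period, and optimal weights for $B_{\rho_1}$ and $B_{\rho_2}$. Repeat periodically $nn_1$ periods of the first weights followed by $nn_2$ periods of the second. The resulting $W$ is the corresponding concatenation. Since $G$ is continuous, \eqref{trig} gives
\[
G[W]\longrightarrow\frac{n_1\tau(\rho_1)+n_2\tau(\rho_2)}{n_1+n_2}\qquad(n\to\infty).
\]
By Theorem \ref{beatty}, $\tau$ is convex on the rationals. It is nonnegative and $\tau(1)=0$, so it is nonincreasing and extends continuously to $]0,1]$.

By Parseval's identity and the Cauchy-Schwarz inequality, $\sum_{j\neq0}|\hat w_j|^2=\langle w^2\rangle-1\geq1/\rho-1$. This gives the lower bound on $\tau$. By \eqref{oneoverh} and the monotonicity of $F$, $\tau(1/h)\leq h\sigma(0)$, and so $\tau(\rho)\leq2\sigma(0)/\rho$. Finally, convexity gives
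\[
\frac{\tau(\rho)}{1-\rho}\leq-\tau'(\rho)\leq\frac{2\tau(\rho/2)}{\rho}. \tag*{\qed}
\]

\subsection{Proof of Proposition \ref{gamma}}\label{app3}

We use two standard consequences of H2 \citep[Chapter 1]{bgt}. For $0<a<b$,
\[
\frac{p_j}{p_k}-\Big(\frac jk\Big)^{-1-d}\to0\ \text{ uniformly for }ak\leq j\leq bk,\qquad \sum_{j>bk}p_j\sim \frac{b^{-d}}{d}\,kp_k .
\]

\paragraph*{Proof of (i).} Let $u$ be finitely supported in $\mathbb{N}^*$ and vanish on $S$. Since $Q=1/F$, Parseval's identity gives
\begin{equation}\label{test}
\cE(S)\geq2\sum_jp_ju_j-\frac1{2\pi}\int_{-\pi}^\pi Q(\lambda)\Big|\sum_ju_j\mathrm{e}^{ij\lambda}\Big|^2\dd\lambda .
\end{equation}

Fix $0<a<b$, an integer $h\geq1$ and $\eta>0$. Choose an even trigonometric polynomial $\tilde Q$, of degree $n\geq1$ at most, with $\|Q-\tilde Q\|_\infty\leq\eta$. Put $N=nh$ and consider the blocks $]iN,(i+1)N]$ contained in $]ak,bk]$. Let $\rho_i$ be the proportion of block $i$ occupied by $S_k$.

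Add to this part of $S_k$ the multiples of $h$ in the block and the last $n$ points of the block. Repeat the result periodically to get a set $P_i$, of density at most $\rho_i+2/h$. We extend $\tau$ by $0$ beyond $1$, which preserves convexity. Theorem \ref{beatty} gives $\tau(P_i)\geq\tau(\rho_i+2/h)$.

Let $v_i$ solve \eqref{system} for $P_i$. It vanishes on $h\Z$, and $s\leq\|G\|_\infty Q$. Hence
\[
\langle v_i^2\rangle\leq h^2\big\langle(v_i(\cdot+1)-v_i)^2\big\rangle\leq h^2\|G\|_\infty\langle v_i(q*v_i)\rangle=h^2\|G\|_\infty\langle v_i\rangle ,
\]
so that $\langle v_i^2\rangle\leq C_h:=h^4\|G\|_\infty^2$.

Put $y_i=(iN/k)^{-1-d}$. Take $u=p_ky_iv_i$ on block $i$, and $u=0$ outside the blocks. With $\tilde Q$ in place of $Q$, different blocks do not interact, and the form on one block equals the periodic form, because $v_i$ vanishes on the last $n$ points. We replace $Q$ by $\tilde Q$ in \eqref{test}, and then $\tilde Q$ by $Q$ in each periodic form. This yields
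\[
\frac{\cE(S_k)}{kp_k^2}\geq\frac Nk\sum_iy_i^2\big[\tau(\rho_i+2/h)-2\eta C_h\big]-\mathrm{o}(1).
\]

The step functions with values $\rho_i$ converge weakly to $\rho$ in $\mathrm{L}^2(a,b)$. The functional $\rho\mapsto\int_a^bx^{-\alpha}\tau(\rho+2/h)\dd x$ is convex and continuous on functions with values in $[0,1]$, hence weakly lower semicontinuous. We let $k\to\infty$ and then $\eta\to0$, and obtain
\[
\liminf\frac{\cE(S_k)}{kp_k^2}\geq\int_a^bx^{-\alpha}\tau\big(\rho(x)+2/h\big)\dd x .
\]
Monotone convergence, as $h\to\infty$, $a\to0$ and $b\to\infty$, completes the proof.

\paragraph*{Proof of (ii).} Fix $\eta>0$ and $a>0$ with $\rho=1$ on $]0,a]$. Fix $b>a$ so large that $\sigma(0)b^{-2d}/(d^2\eta)<\eta^2$. Choose a step function $\tilde\rho\geq\rho$ on $]0,b]$, with rational values at most $1$ and $\int_0^b\tilde\rho\leq1+\eta$. Let $N$ be a common period of the corresponding Beatty sets.

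We define coefficients $c_j$ on the blocks $]iN,(i+1)N]$ with $iN\leq bk$.
\begin{itemize}
\item If $iN\leq ak$, put $c_j=p_j$.
\item Otherwise put $c_j=\bar p_iw_j$. Here $\bar p_i$ is the mean of $p$ on the block, and $w$ is optimal in \eqref{primal} for $B_{\tilde\rho(iN/k)}$.
\end{itemize}
Let $p'$ be the restriction of $p$ to these blocks. The sequence $c-p'$ has sum zero on each block. Its partial sums $D_j$ vanish outside $]ak,bk+N]$, and on this range
\[
D_j=p_k\big[(j/k)^{-1-d}W_j+\mathrm{o}(1)\big]
\]
uniformly, where $W$ is associated with $w$ as in Appendix \ref{app2}. Consequently
\[
\|c-p'\|_F^2=\frac1{2\pi}\int_{-\pi}^{\pi} G(\lambda)\Big|\sum_jD_j\mathrm{e}^{ij\lambda}\Big|^2\dd\lambda=kp_k^2\bigg[\int_a^bx^{-\alpha}\tau(\tilde\rho(x))\dd x+\mathrm{o}(1)\bigg].
\]
With $\tilde G$ in place of $G$ and $\tilde G[W]$ in place of $\tau$, the last equality is the convergence of Riemann sums. It extends to $G$ by \eqref{trig}, because $\sum_jD_j^2=\mathrm{O}(kp_k^2)$. The integral in brackets is at most $\mathcal{I}(\rho)$.

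For the tail $p-p'$ we use Maurey's argument. For large $k$ its terms are positive, with sum $T\sim kp_kb^{-d}/d$. Draw $m=\lceil\eta k\rceil$ independent lags with probabilities proportional to these terms, and give each draw the coefficient $T/m$. The resulting sequence $c'$ has mean $p-p'$, and the expectation of $\|p-p'-c'\|_F^2$ is at most $T^2\sigma(0)/m$. For large $k$, some draw therefore satisfies $\|p-p'-c'\|_F^2\leq\eta^2kp_k^2$.

For large $k$ the sequence $c+c'$ has at most $(1+3\eta)k$ nonzero terms, and
\[
\|p-c-c'\|_F^2\leq kp_k^2\big(\mathcal{I}(\rho)^{1/2}+\eta+\mathrm{o}(1)\big)^2 .
\]
We replace $k$ by $\lfloor k/(1+3\eta)\rfloor$, use the regular variation of $kp_k^2$, and let $\eta\to0$. \qed

\end{document}
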